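# The Memory Cost of Label Matching in Reinforcement Learning with Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised learner recovers the latent states of a Block MDP only up to a permutation, which may change whenever it is retrained. Feng et al. (2020) keep the labels consistent by storing raw observations of every state. We ask whether this is necessary when there are $k$ latent states and observations carry $D$ bits.

Statistically, it is not. Every unsupervised learner with polynomial sample complexity can be kept consistent, under adaptively changing state distributions, with polynomially many samples and logarithmically many bits per state.

For efficient learners, it is. We construct emission families that are easy to cluster, but for which a single retraining requires $(1-o(1))(k-1)D$ bits of memory. This holds unconditionally with $o(D/\log k)$ samples, and for all polynomial-time algorithms under a standard cryptographic assumption. Storing $k-1$ observations matches the bound. The same gap appears in the number of bits needed to save a near-optimal policy.

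## 1 Introduction

Reinforcement learning (RL) from images or text is often divided into two tasks. An unsupervised learner groups the observations into a few latent states, and a tabular algorithm decides what to do in each. Exploration changes the data, so the unsupervised learner is retrained many times. Nothing forces it to number the groups in the same way twice, yet the tabular algorithm's statistics depend on that numbering.

Feng et al. (2020) proved that this division is sample efficient in Block MDPs. Their FixLabel routine handles the numbering. It keeps a batch of raw observations for each discovered state and checks which label each new decoder gives to that batch.

This buffer is large compared with its purpose. A permutation of $k$ states takes about $k\log_2k$ bits to write down, while one observation may take millions. Moreover, each retraining recovers the groups without help from the buffer. We therefore ask:

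> *Must an agent **memorize raw observations** just to keep the names of its latent states?*

Existing techniques give short answers under additional structure. If the states have well-separated means, one can remember a direction along which to sort them (compare Dym et al., 2024). If a finite hypothesis class and labeled data are available, a shared random seed can make two runs choose the same hypothesis (Bun et al., 2023). The oracle of Feng et al. comes with no geometry, hypothesis class or labels, and successive calls may see different states.

**Our Contributions.** Let $D=\log_2|\mathcal X|$ be the information content of an observation.

- For every oracle with polynomial sample complexity, we replace the buffer by a tag of logarithmic length per state (Theorem 1). States may appear, vanish and return adaptively. When the other parameters are polynomial in $k$, the memory is $O(k\log k)$, which is optimal (Proposition 1).
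- With few samples, essentially $k-1$ whole observations must be stored (Theorem 2). The leading constant is exact. For fixed $k$ and uniform weights, the sample size at which compression becomes possible is of order $D$.
- Under the SXDH assumption, polynomial-time algorithms need the same memory with any polynomial number of samples (Theorem 3). The oracle in this example runs in polynomial time.
- For RL with $H$ levels, a near-optimal policy can be saved in $Hk$ times a logarithmic number of bits and rebuilt from reward-free interaction. An efficient agent can need $(1-o(1))H(k-1)D$ bits.

**Main Challenge and Our Technique.** Two runs may have no observation in common, so hashing observations does not identify a state. We instead use the oracle to define a distance between distributions that can be estimated from samples. Each run then knows approximately which points of a fixed finite net lie near a state. We choose a radius at which this set grows slowly and remember a sparse subset of the net that meets it.

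For the lower bounds, each state emits vectors from a hidden subspace and its orthogonal complement. Orthogonality makes clustering easy, but the samples held by two runs are very weakly correlated. We show that even the *sign* of the relative permutation is hard to recover. The sign is antisymmetric, so any statistic that detects it involves at least $k-1$ states at once, and their weak correlations multiply. Encoding the vectors in a bilinear group preserves the orthogonality test while making many samples indistinguishable from multiples of one.

## 2 Related Work

Block MDP algorithms based on a decoder class retain learned decoders or policies over observations (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023). Golowich et al. (2024) and Rohatgi and Foster (2025) study which supervised oracles make exploration computationally feasible. Our hard instances need no exploration, and their states can be decoded efficiently up to a permutation. The closest work is Feng et al. (2020), whose oracle and label matching problem we adopt.

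Label switching is a classical difficulty in mixture models (Stephens, 2000). Dym et al. (2024) show that point clouds have no continuous canonical ordering, and construct small weighted families of orderings. Chase et al. (2023) give topological limits on agreement between independent learners.

Our tags combine several known ideas. Random selection from a sublevel set appears in the replicable learner of Bun et al. (2023). Communication between parties with approximately equal beliefs is studied by Juba et al. (2011) and Haramaty and Sudan (2014). Replacing shared randomness by a short index is due to Newman (1991).

Brown et al. (2021) prove that some prediction tasks require memorizing training examples. Feldman et al. (2025) quantify how this requirement decreases with the sample size, and Garg et al. (2022) show that computational limits can force larger models. In those works the stored model must predict on its own. Here its reader can draw new data and relearn the whole partition, so only the names are missing.

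Random subspaces and rank hiding in bilinear groups are tools from leakage-resilient cryptography (Brakerski et al., 2010; Dodis et al., 2011). We use them to build a clustering problem, and obtain the exact factor $k-1$ through antisymmetry. We know of no earlier memory bounds for label matching with a general oracle beyond storing observations or decoders.

## 3 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. The expectation of a function $F$ under a distribution $P$ is $PF$. The *maximal correlation* of two random variables $Y,Y'$ is the supremum of $\mathbb E[\varphi(Y)\psi(Y')]$ over functions with mean zero and variance at most one. It equals the norm of either conditional expectation operator on mean-zero functions.

**Block Markov Decision Process.** The observation space $\mathcal X$ is finite, and $D=\log_2|\mathcal X|$. An *emission* is a tuple $q=(q_1,\dots,q_k)$ of distributions on $\mathcal X$ with disjoint supports. We fix a family $\mathcal Q$ of emissions.

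A Block MDP over $\mathcal Q$ has $H$ levels, $k$ latent states per level, $A$ actions and rewards $r(h,s,a)\in[0,1]$. The initial distribution and latent transitions are arbitrary. Each level has an unknown emission $q\in\mathcal Q$, and in state $s$ the agent sees $x\sim q_s$.

**Policy.** A latent policy $\pi$ and decoders $f_h:\mathcal X\to[k]$ define the policy $\pi\circ f$, which plays $\pi(h,f_h(x))$. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best possible. For state weights $\mu$ and a permutation $\alpha$, let
$$\operatorname{err}_\mu(f,\alpha)=\Pr_{s\sim\mu,\;x\sim q_s}[f(x)\ne\alpha(s)].$$

## 4 A Framework for Label Matching Without Observations

### 4.1 Unsupervised Learning Oracle and Label Keeper

The first definition is that of Feng et al. (2020), written in terms of sample complexity.

**Definition 1 (ULO).** An unsupervised learning oracle for $\mathcal Q$ with sample complexity $m(\epsilon,\delta)$ is a possibly randomized algorithm with the following property. For every $q\in\mathcal Q$ and every $\mu$, it takes $m(\epsilon,\delta)$ independent draws from $\sum_s\mu(s)q_s$ and returns a decoder $f$. With probability at least $1-\delta$, we have $\min_\alpha\operatorname{err}_\mu(f,\alpha)\le\epsilon$. The oracle is *polynomial* if $m=\operatorname{poly}(k,D,1/\epsilon,\log(1/\delta))$.

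The next definition isolates the task of FixLabel.

**Definition 2 (Label keeper).** An $(n,B)$-keeper operates in rounds $t=1,\dots,T$. In round $t$ it receives $n$ fresh draws from $\sum_s\mu_t(s)q_s$, where $\mu_t$ may depend on the entire past. It outputs a decoder $f_t$ and passes $B$ bits to the next round. It is $(\epsilon,\delta)$-*correct* if, for every $q\in\mathcal Q$ and every rule for choosing the weights,
$$\Pr\big[\text{there is one }\alpha\text{ with }\operatorname{err}_{\mu_t}(f_t,\alpha)\le\epsilon\text{ for all }t\big]\ge1-\delta.$$

Working memory within a round is not counted. The corresponding notion for RL measures what must be saved from an interaction with rewards.

**Definition 3 (Checkpointed agent).** An $(n,B)$-agent consists of a learner and an executor. The learner plays at most $n$ episodes and writes $B$ bits. The executor reads these bits, plays at most $n$ episodes without seeing rewards, and outputs a policy.

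### 4.2 Replacing Observations by Tags

We first turn the oracle into a finite family of tests. Let $m_0=m\big(1/(48k^2),1/(48k)\big)$. For $z=(x_0,\dots,x_{m_0})\in\mathcal X^{m_0+1}$, define
$$F_z(x)=\Pr[f(x)=f(x_0)],\qquad f=\mathrm{ULO}(x_1,\dots,x_{m_0}),$$
where the probability is over the oracle's coins. Let $\mathcal F$ be this indexed family, and put $\|P-P'\|=\max_{F\in\mathcal F}|PF-P'F|$.

Let $\mathcal N$ be the set of empirical distributions of $n_0=\lceil128\ln(4|\mathcal F|)\rceil$ points of $\mathcal X$. The *score* of a distribution $P$ is the function $\nu\mapsto\|\nu-P\|$ on $\mathcal N$.

Lemma 2 in Appendix A provides two routines. $\mathrm{Tag}(v)$ compresses a score $v$ to a short string. $\mathrm{Match}(c,v')$ decides whether a new score $v'$ describes the same state as the tag $c$. An integer $J$ trades tag length against the accuracy required of the scores.

> **Algorithm 1: One round of the label keeper**
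>
> **Memory:** a list of at most $k$ tags, initially empty.
>
> **Parameters:** $\eta=1/(32J)$, $w=\epsilon/(4k)$ and $n_1=\lceil4(w\eta)^{-2}\ln(16kT|\mathcal F|/\delta)\rceil$.
>
> 1. Run the ULO with error $w\eta/4$ and failure probability $\delta/(4T)$ to obtain $\tilde f$.
> 2. Apply $\tilde f$ to $n_1$ further observations. Call a label $i$ *heavy* if it occurs at least $2wn_1$ times. Let $P_i$ be the empirical distribution of its observations.
> 3. For each heavy $i$, compute the score $v_i$ of $P_i$. If no stored tag matches $v_i$, append $\mathrm{Tag}(v_i)$. Rename $i$ by the position of the first matching tag.
> 4. Output $\tilde f$ with these names. Give the name $1$ to labels that are not heavy, or for which Step 3 cannot be completed.

We can now state the upper bound.

**Theorem 1.** *Suppose $\mathcal Q$ has a polynomial ULO.*

*(a) There is an $(\epsilon,\delta)$-correct keeper for $T$ rounds with*
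$$n=\operatorname{poly}(k,D,1/\epsilon,\log(T/\delta)),\qquad B=O(k\log(n/\delta)).$$

*(b) Suppose also that $m$ does not depend on $D$, and that all weights $\mu_t(s)$ are at least $\epsilon/k$. For every $\gamma\in(0,1)$, the same guarantee holds with*
$$n=D\cdot\operatorname{poly}(k,1/\gamma,1/\epsilon,\log(T/\delta)),\qquad B\le\gamma kD+O(k\log(n/\delta)).$$

For RL, we use one keeper per level and rebuild all decoders for each episode of the tabular algorithm. No observation or decoder is kept between these episodes.

**Corollary 1.** *Suppose $\mathcal Q$ has a polynomial ULO. There is an agent with*
$$n=\operatorname{poly}(k,A,H,D,1/\varepsilon),\qquad B=O\big(Hk\log(kAHD/\varepsilon)\big)$$
*that outputs an $\varepsilon$-optimal policy with probability at least $0.99$ in every Block MDP over $\mathcal Q$.*

A logarithmic number of bits per state cannot be avoided, even with noiseless observations.

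**Proposition 1.** *Let $|\mathcal X|\ge10k^2$, and let $\mathcal Q$ consist of all $k$-tuples of distinct point masses. Every $(1/2,1/10)$-correct keeper for $k$ rounds has $B=\Omega(k\log k)$ as $k\to\infty$, regardless of $n$.*

The proofs are in Appendix A. Algorithm 1 enumerates exponentially large sets. The next section shows that neither its dependence on $D$ nor, under a cryptographic assumption, its superpolynomial running time can be removed.

## 5 When Observations Must Be Stored

**Environments.** Fix a prime $p>50Hk^2$ and an integer $d\ge2$. Let $V_1,\dots,V_k$ be $d$-dimensional subspaces of $\mathbb F_p^{2d}$ that pairwise intersect only in $0$. Write $V_s^1=V_s$ and $V_s^2=V_s^\perp$.

In the *subspace family*, state $s$ emits $(b,y)$. The type $b$ is uniform on $\{1,2\}$, and $y$ is uniform on $V_s^b\setminus\{0\}$. The family consists of all such choices of subspaces. The spaces $V_s^\perp$ also pairwise intersect only in $0$, so the supports are disjoint. Here $\mathcal X=\{1,2\}\times\mathbb F_p^{2d}$ and $D=2d\log_2p+1$.

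For the second family, fix for each security parameter $\lambda$ groups $G_1,G_2,G_T$ of prime order $p\ge2^\lambda$. They have polynomial-time operations, generators $g_1\in G_1$ and $g_2\in G_2$, and a polynomial-time nondegenerate bilinear map $e:G_1\times G_2\to G_T$.

The *symmetric external Diffie–Hellman (SXDH) assumption* says that, for $b=1,2$, polynomial-size circuits have negligible advantage in distinguishing $(g_b^x,g_b^y,g_b^{xy})$ from $(g_b^x,g_b^y,g_b^z)$, where $x,y,z$ are uniform.

The *pairing family* emits $(b,g_b^y)$ in place of $(b,y)$, with exponentiation taken coordinatewise. We take $d=\lambda$, and $k$ and $H$ polynomially bounded in $\lambda$.

**Results.** Both families are easy to cluster.

**Proposition 2.** *Both families have a polynomial-time ULO with $m=O\big(k^2\epsilon^{-2}\log(k/(\epsilon\delta))\big)$.*

Call a keeper *accurate* if it is $(1/(100k),1/4)$-correct in the special case of two rounds with uniform weights. Call an agent *accurate* if it outputs a $1/(100k)$-optimal policy with probability at least $3/4$ in every Block MDP over the family with $A=k$. In the next two theorems, take $H=1$ for keepers.

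**Theorem 2.** *For the subspace family, every accurate $(n,B)$-keeper or $(n,B)$-agent satisfies*
$$B\ge H(k-1)\big(D-2(n+1)\log_2p-5\big)-4.$$

We may choose $p\le100Hk^2$. The bound is then $(1-o(1))H(k-1)D$ whenever $n\log(Hk)=o(D)$. For fixed $k$ and $\gamma<1/2$, the linear dependence on $D$ in Theorem 1(b) is therefore optimal.

**Theorem 3.** *Assume SXDH. For the pairing family, consider any accurate keeper or agent that runs in polynomial time and outputs its decoders or policies as circuits. For all large $\lambda$,*
$$B\ge H(k-1)\big(D-2\log_2p-5\big)-4=(1-o(1))H(k-1)D.$$

On the same family, Corollary 1 uses polynomially many episodes and only $O(Hk\log\lambda)$ bits. The proofs are in Appendix B.

The keeper bounds are matched by a small version of FixLabel, for any oracle. In both rounds, run the oracle with error $\epsilon'=c/k^2$ and failure probability $c$. In the first, store one fresh observation for each of the labels $1,\dots,k-1$. In the second, name each cluster after the stored observation it contains, and name the remaining cluster $k$.

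Each stored observation is within total variation $O(k\epsilon')$ of a draw from its state. The second decoder mislabels such a draw with probability at most $k\epsilon'$. A union bound shows that this keeper is accurate when $c$ is a small constant.

## 6 Conclusion

Keeping latent labels consistent takes logarithmic memory per state if samples may grow polynomially with the observation length and computation is unrestricted. If either resource is limited, it can take essentially a full observation for every state but one. The computational statement is conditional on SXDH.

Two questions remain open. One is whether a weaker assumption, such as one-way functions, suffices for Theorem 3. The other is the smallest power of $D$ needed in the sample size of Theorem 1(a).

## Broader Impact

Stored observations may contain sensitive data. Our lower bounds limit how far a general efficient method can compress them. Our tags are short, but we make no formal privacy claim for them.

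## Appendix A: Proofs for the Upper Bounds

We begin with an outline. Lemma 1 shows that the tests separate the states. Lemma 2 constructs tags that tolerate every small error in a score, including errors that depend on the tag. This tolerance is what allows adaptive weights. We then show that Algorithm 1 estimates the scores accurately enough.

**Lemma 1.** *For every $q\in\mathcal Q$ and $s\in[k]$, some $F\in\mathcal F$ has $q_sF\ge15/16$ and $q_{s'}F\le1/16$ for all $s'\ne s$. In particular, $\|q_s-q_{s'}\|\ge7/8$ for $s'\ne s$.*

*Proof.* For $F:\mathcal X\to[0,1]$, let
$$\ell(F)=1-q_sF+\sum_{s'\ne s}q_{s'}F\in[0,k].$$
Draw $x_1,\dots,x_{m_0}$ from the uniform mixture and $x_0$ from $q_s$. If the oracle succeeds with permutation $\alpha$, its $k$ conditional error probabilities sum to at most $1/(48k)$.

Thus, except with probability $2/(48k)$, the oracle succeeds and $f(x_0)=\alpha(s)$. In that case the indicator of $\{x:f(x)=f(x_0)\}$ has loss at most $1/(48k)$. Its expected loss is therefore at most $1/48+2/48=1/16$. Since $\ell$ is affine, $\mathbb E_z\ell(F_z)\le1/16$, and some $z$ attains this bound. ∎

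**Lemma 2.** *Let $\mathcal N$ be a finite set and $\mathcal U$ a finite family of functions $\mathcal N\to[0,1]$. Let $J\ge1$ be an integer, $\eta=1/(32J)$ and $\beta\in(0,1/2)$. There are a randomized map $\mathrm{Tag}$ and a deterministic test $\mathrm{Match}$ such that the following hold for every $u\in\mathcal U$ with $\min u\le1/8$.*

1. *The tag of $u$ matches every $v$ with $\|v-u\|_\infty\le\eta$.*
2. *Fix $u'\in\mathcal U$ with $u+u'\ge3/4$ pointwise. With probability at least $1-\beta$, the tag of $u$ matches no $v$ with $\|v-u'\|_\infty\le\eta$.*
3. *The tag has at most $J^{-1}\log_2|\mathcal N|+O\big(\log(J/\beta)+\log\log(4|\mathcal N||\mathcal U|)\big)$ bits.*

*Proof.* For $0\le i\le4J$, define the sublevel sets
$$L_i(u)=\{\nu\in\mathcal N:u(\nu)\le1/8+i\eta\}.$$
All these thresholds are at most $1/4$. Put $\kappa=|\mathcal N|^{1/J}$ and $\Lambda=\lceil400\kappa\beta^{-2}\ln(10J|\mathcal U|)\rceil$.

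*Fixed lists.* Let $a\le2|\mathcal N|$ be a power of two. Call a pair $(L,W)$ *admissible* if $L$ is a sublevel set of a member of $\mathcal U$, $W$ is another such set or is empty, and
$$L\cap W=\emptyset,\qquad a/(2\kappa)\le|L|\le a,\qquad |W|\le a.$$
There are at most $(6J|\mathcal U|)^2$ admissible pairs.

Draw subsets $R_1,\dots,R_\Lambda$ of $\mathcal N$, including each element independently with probability $\beta/(4a)$. For an admissible pair, each subset meets $L$ with some probability
$$\theta\ge\frac{\beta|L|}{8a}\ge\frac{\beta}{16\kappa}.$$
By disjointness, it meets both $L$ and $W$ with probability at most $\theta\beta/4$.

By Chernoff bounds, at least $\theta\Lambda/2$ subsets meet $L$ and at most $\theta\beta\Lambda/2$ meet both, except with probability
$$2e^{-\theta\beta\Lambda/12}\le2(10J|\mathcal U|)^{-2}.$$
The sum over all admissible pairs is less than one. We can therefore fix, for each $a$, a list with this property for every admissible pair: some members meet $L$, and at most a $\beta$ fraction of those meet $W$.

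*The routines.* Since $L_0(u)\ne\emptyset$, some $i\in\{0,4,\dots,4J-4\}$ satisfies $|L_{i+4}(u)|\le\kappa|L_i(u)|$. Take the first such $i$, and let $a$ be the least power of two with $a\ge|L_{i+4}(u)|$. Then $(L_i(u),\emptyset)$ is admissible. Choose $j$ uniformly among the indices for which $R_j$ meets $L_i(u)$.

The tag is $(i,a,j)$, which has the stated length. It matches $v$ if
$$|L_{i+3}(v)|\le a\qquad\text{and}\qquad R_j\cap L_{i+1}(v)\ne\emptyset.$$

*Correctness.* If $\|v-u\|_\infty\le\eta$, then $L_{i+3}(v)\subseteq L_{i+4}(u)$ and $L_i(u)\subseteq L_{i+1}(v)$. This proves the first claim.

For the second, let $W=L_{i+2}(u')$, which is disjoint from $L_i(u)$. Every $v$ within $\eta$ of $u'$ satisfies $L_{i+1}(v)\subseteq W\subseteq L_{i+3}(v)$. If any such $v$ matches, then $|W|\le a$ and $R_j$ meets $W$. When $|W|\le a$, the pair $(L_i(u),W)$ is admissible, so this has probability at most $\beta$. ∎

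**Proof of Theorem 1.** Call a round *good* if the following three events hold.

- The oracle succeeds.
- Every label's empirical frequency is within $w$ of its probability.
- For every heavy $i$, the distribution $P_i$ is within $\eta/4$, in $\|\cdot\|$, of the law of $x$ given $\tilde f(x)=i$.

Given the labels, the observations are independent draws from these conditional laws. By Hoeffding's inequality, a round fails to be good, given the past, with probability at most
$$\frac{\delta}{4T}+2ke^{-2n_1w^2}+2k|\mathcal F|e^{-n_1w\eta^2/4}\le\frac{\delta}{2T}.$$

In a good round, let $s(i)$ be the state that the oracle's permutation associates with label $i$. If $i$ is heavy, the event $\{\tilde f(x)=i\}$ has probability at least $w$. Its symmetric difference with the event that the state is $s(i)$ has probability at most $w\eta/4$. The two conditional laws are therefore within $\eta/4$ in total variation, and
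$$\|P_i-q_{s(i)}\|\le\eta/2.\tag{1}$$

*Part (a).* Let $u_s(\nu)=\|\nu-q_s\|$. Since $2|\mathcal F|e^{-n_0/128}<1$, Hoeffding's inequality gives a member of $\mathcal N$ within $1/16$ of $q_s$. Together with Lemma 1 and (1), this yields
$$\min u_s\le\frac1{16},\qquad u_s+u_{s'}\ge\frac78\quad(s\ne s'),\qquad\|v_i-u_{s(i)}\|_\infty\le\frac\eta2.\tag{2}$$

Let $\mathcal U$ contain all scores that Step 3 can compute. A score is determined by a labeled sample and a label, so $|\mathcal U|\le k(k|\mathcal X|)^{n_1}$. Apply Lemma 2 with $\beta=\delta/(2k^2)$.

For the analysis, fix for each state $s$ a member $u'_s\in\mathcal U$ within $\eta/2$ of $u_s$. If none exists, that state never has a heavy label in a good round and can be ignored.

Suppose a tag is created from $v_i$ in a good round, and let $s=s(i)$. By (2), we have $\min v_i\le1/8$ and $v_i+u'_{s'}\ge3/4$ for $s'\ne s$. Every score of $s$ in a good round is within $\eta$ of $v_i$, so the tag matches it. Every score of $s'$ in a good round is within $\eta$ of $u'_{s'}$. Hence, except with probability $k\beta$, the tag matches no score of another state in any good round.

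Until the first failure, each state therefore receives at most one tag, and its heavy labels are always renamed by that tag's position. The total failure probability is at most $\delta/2+k^2\beta=\delta$.

On success, extend the map from states to tag positions to a permutation $\alpha$. A label that is not heavy has probability less than $3w$. In every round,
$$\operatorname{err}_{\mu_t}(f_t,\alpha)\le w\eta/4+3kw\le\epsilon.$$

Finally, take $J=\lceil\log_2|\mathcal N|\rceil=O(m_0D^2)$. Then $n=m(w\eta/4,\delta/(4T))+n_1$ is polynomial. Since $n_1\ge\max\{k,D,J\}$, each tag has $O(\log(n/\delta))$ bits.

*Part (b).* Every state has weight at least $4w$, so all $k$ labels are heavy in a good round. Replace $\mathcal N$ by $\mathcal F$ and use the scores
$$u_s(F)=\max\Big\{1-q_sF,\ \max_{s'\ne s}q_{s'}F\Big\},\qquad v_i(F)=\max\Big\{1-P_iF,\ \max_{i'\ne i}P_{i'}F\Big\}.$$
Lemma 1 gives $\min u_s\le1/16$. For $s'\ne s$, we have $u_s(F)+u_{s'}(F)\ge(1-q_sF)+q_sF=1$. With (1), all of (2) holds, so the correctness proof is unchanged.

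Take $J=\lceil(m_0+1)/\gamma\rceil$. As $\log_2|\mathcal F|=(m_0+1)D$, a tag has at most $\gamma D+O(\log(n/\delta))$ bits. The sample size depends on $D$ only through the factor $\ln|\mathcal F|$ in $n_1$. ∎

**Proof of Corollary 1.** Let $\mathscr A$ be a tabular algorithm that plays deterministic policies for $K$ episodes and returns a deterministic $\varepsilon/2$-optimal policy, except with probability $(k!)^{-H}/300$. One can take $K=\operatorname{poly}(k,A,H,1/\varepsilon)$ (Dann et al., 2019). At each level, use the keeper of Theorem 1(a) with
$$T=K+1,\qquad\delta=\frac1{300H},\qquad\epsilon=\min\Big\{\frac{\varepsilon}{2H^2},\frac1{900kHK}\Big\}.$$

Given a latent policy $\pi$, build decoders in the order $h=1,\dots,H$. To obtain $f_h$, reach level $h$ in $n$ episodes using $\pi$ and $f_1,\dots,f_{h-1}$, and pass the observations to keeper $h$.

The learner does this for each policy proposed by $\mathscr A$. It then plays one more episode with $\pi\circ f$ and reports the decoded trajectory to $\mathscr A$. The checkpoint consists of the final policy and the keepers' memories. The executor builds decoders for that policy, which requires no rewards. The resource bounds follow from Theorem 1.

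All keepers succeed, with permutations $\alpha=(\alpha_h)_h$, except with probability $1/300$. These permutations depend on the run, so we argue without conditioning on them.

Consider one reported episode and one level $h$, with weights $\mu$. Let $\tilde\alpha$ minimize $\operatorname{err}_\mu(f_h,\cdot)$. Say that a *slip* occurs if this minimum is at most $\epsilon$ and the episode has $f_h(x_h)\ne\tilde\alpha(s_h)$ or $\mu(s_h)\le2\epsilon$. The probability of any slip is at most $KH(2k+1)\epsilon\le1/300$.

Two permutations with error at most $\epsilon$ agree on every state of weight above $2\epsilon$. So if the keepers succeed and no slip occurs, every reported state is $\alpha_h(s_h)$.

Now draw in advance the coins of $\mathscr A$. For each reported episode, also draw an initial state and a successor of every $(h,s,a)$. For each fixed relabeling, these draws define a run of $\mathscr A$ on the relabeled latent MDP. All $(k!)^H$ runs succeed except with probability $1/300$.

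On the events above, the actual run is one of these, so its final policy composed with $\alpha$ is $\varepsilon/2$-optimal. The executor's policy misdecodes some level with probability at most $H\epsilon$. It thus loses at most a further $H^2\epsilon\le\varepsilon/2$. ∎

**Proof of Proposition 1.** We adapt the lower bound for approximate membership of Carter et al. (1978). Draw the points $x_1,\dots,x_k$ independently and uniformly. They are distinct with probability at least $0.95$. In round $t$, show only $x_t$.

Let $E_t$ be the event that $f_1(x_1),\dots,f_t(x_t)$ are distinct. Since $\Pr[E_k]\ge0.85$, some $t$ with $\lfloor k/2\rfloor\le t<k$ has $\Pr[E_t\setminus E_{t+1}]\le1/k$.

Let $Z$ consist of the memory after round $t$, the set of these $t$ labels, and the coins of round $t+1$. Define $S\subseteq\mathcal X$ from $Z$ as follows. If $E_t$ fails, $S$ is empty. Otherwise, $S$ contains the points that would receive an already used label if shown in round $t+1$.

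An independent uniform point lies in $S$ with probability at most $1/k$. For $i\le t$, correctness on the schedule $x_1,\dots,x_t,x_i$ gives $\Pr[x_i\in S]\ge0.85$. By data processing, $I(x_i;Z)\ge0.85\log_2k-1$. The points are independent and the coins are fresh, so
$$B+k\ge I(x_1,\dots,x_t;Z)\ge\lfloor k/2\rfloor(0.85\log_2k-1).\qquad∎$$

## Appendix B: Proofs for the Lower Bounds

We first construct the oracle. We then bound the correlation between two samples from a random subspace, and the probability of guessing the sign of a permutation. Both theorems follow by reduction to this guessing problem.

**Proof of Proposition 2.** A vector in $V_s^b$ is orthogonal to all of $V_s^{3-b}$. Any other vector is orthogonal to a uniform nonzero element of $V_s^{3-b}$ with probability
$$\omega_0=\frac{p^{d-1}-1}{p^d-1}\le\frac12.$$
Let $\omega(y)$ be the probability that $y$ is orthogonal to a type-2 vector from the mixture. Then $\omega(y)=\omega_0$ outside $\bigcup_sV_s$, and $\omega(y)\ge\omega_0+\mu(s)/2$ on $V_s$.

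Put $w=\epsilon/(6k)$ and take $N$ vectors of each type. Estimate $\omega$ by its empirical version $\hat\omega$ on the type-2 vectors. Say that $y$ is *linked* to $y'$ if
$$\hat\omega(y+cy')>\omega_0+w/4\qquad\text{for all }c=0,1,\dots,k.$$

Fix nonzero $y\in V_s$ and $y'\in V_{s'}$. Except with probability $\xi=2(k+1)e^{-Nw^2/8}$, all $k+1$ estimates have error below $w/4$. In that case the pair is linked if $s=s'$ and $\mu(s)\ge w$. It is not linked if $s\ne s'$. Indeed, a link would put two of the $k+1$ vectors $y+cy'$ in one subspace $V_t$, which would then contain both $y$ and $y'$.

Form the link graph on the type-1 sample, ignoring directions. Keep the components with at least $2wN$ vertices and give them distinct labels. Decode a type-1 vector by a kept component to whose first vertex it is linked. Decode a type-2 vector by a kept component to all of whose vertices it is orthogonal. Wherever these rules are undefined, output label $1$.

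Suppose that all state frequencies in the type-1 sample are within $w$ of their weights, and that all estimates for sampled pairs are accurate. Then each kept component consists of all sampled vectors of one state. Every state of weight at least $3w$ has such a component. The other states have total weight at most $\epsilon/2$.

Over both the training sample and a fresh observation, the probability of an error on a state of weight at least $3w$ is therefore at most
$$2ke^{-2Nw^2}+(N+1)^2\xi+k2^{-2wN}.$$
The last term bounds the event that a type-2 vector is orthogonal to all of another state's vectors, when there are at least $2wN$ of them.

For a suitable $N=O\big(k^2\epsilon^{-2}\log(k/(\epsilon\delta))\big)$, this sum is at most $\epsilon\delta/4$. Also, $4N$ observations contain $N$ of each type except with probability $\delta/2$. Markov's inequality gives the ULO guarantee.

The algorithm only forms linear combinations of type-1 vectors and tests orthogonality between types. In the pairing family, the former are group operations, and $\langle y,y'\rangle=0$ exactly when $\prod_ie(g_1^{y_i},g_2^{y'_i})=1$. ∎

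A *view of size $n$* of a subspace $V$ consists of $n$ uniform nonzero vectors from $V$ and $n$ from $V^\perp$, all independent. The next lemma is a two-sided form of a standard expansion estimate for subspaces.

**Lemma 3.** *Let $V$ be a uniform $d$-dimensional subspace of $\mathbb F_p^{2d}$. Two views of size $n$ that are independent given $V$ have maximal correlation at most $4p^{n-d}$.*

*Proof.* We may assume $n\le d$. First let $Z$ be a uniform $a$-dimensional subspace of any finite vector space over $\mathbb F_p$, with $a\ge1$. Let $\ell$ be uniform among its $N\ge p^{a-1}$ lines. For a mean-zero function $\varphi$ of the line,
$$\mathbb E\big[\mathbb E[\varphi(\ell)\mid Z]^2\big]=\frac1N\mathbb E\varphi^2+\Big(1-\frac1N\Big)\mathbb E[\varphi(\ell_1)\varphi(\ell_2)].$$
By symmetry, $(\ell_1,\ell_2)$ is a uniform pair of distinct lines of the ambient space, so the last term is nonpositive. Maximal correlation is symmetric, and hence for every $\psi$,
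$$\operatorname{Var}\mathbb E[\psi(Z)\mid\ell]\le p^{1-a}\operatorname{Var}\psi(Z).\tag{3}$$

Now let $\psi(V)$ have variance one, and reveal a view one vector at a time. Suppose the vectors revealed so far span $U\subseteq V$ and $W\subseteq V^\perp$. Conditionally on them, $V$ is uniform subject to $U\subseteq V\subseteq W^\perp$.

Consider the $i$-th vector from $V$. The event that it lies in $U$, and its value on that event, are conditionally independent of $V$. Otherwise, it reveals exactly a uniform line of $V/U$. This quotient is a uniform subspace of $W^\perp/U$ of dimension at least $d-i+1$.

By (3), the corresponding increment of the Doob martingale of $\psi(V)$ has second moment at most $p^{i-d}$. The same holds for the $i$-th vector from $V^\perp$. Therefore
$$\operatorname{Var}\mathbb E[\psi(V)\mid\text{view}]\le2\sum_{i=1}^np^{i-d}\le4p^{n-d}.$$

So a view and $V$ have maximal correlation at most $(4p^{n-d})^{1/2}$. For two views $Y,Y'$, apply Cauchy–Schwarz to
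$$\mathbb E[\varphi(Y)\varphi'(Y')]=\mathbb E\big[\mathbb E[\varphi(Y)\mid V]\,\mathbb E[\varphi'(Y')\mid V]\big].\qquad∎$$

In the *sign game*, the pairs $(Y_{h,s},Y'_{h,s})$ for $h\in[H]$ and $s\in[k]$ are independent and identically distributed. Alice sees all the $Y_{h,s}$ and sends Bob one message. Bob sees the shuffled array $(Y'_{h,\sigma_h(i)})_{h,i}$, where the $\sigma_h$ are independent uniform permutations. He must guess $\operatorname{sgn}\sigma=\prod_h\operatorname{sgn}\sigma_h$.

**Lemma 4.** *If each pair has maximal correlation at most $\rho\le1$ and the message has $b$ bits, Bob wins with probability at most*
$$\tfrac12+\tfrac12\,2^{b/2}\rho^{H(k-1)}.$$

*Proof.* Fix the players' coins. Let $a_z(Y)$ be the indicator that Alice sends $z$, and let $g_z\in\{\pm1\}$ be Bob's guessing rule on that message. Define
$$G_z(Y')=\mathbb E_\sigma\Big[\operatorname{sgn}\sigma\cdot g_z\big((Y'_{h,\sigma_h(i)})_{h,i}\big)\Big].$$
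Then $|G_z|\le1$, and swapping two arguments on the same level negates $G_z$.

Consider the orthogonal (Efron–Stein) decomposition $G_z=\sum_SG_z^S$ over sets $S\subseteq[H]\times[k]$. The component $G_z^S$ depends only on the coordinates in $S$ and has mean zero in each of them. If $S$ omits two coordinates on one level, swapping them both fixes and negates $G_z^S$. Hence $G_z^S=0$ unless $|S|\ge H(k-1)$.

Conditional expectation given $Y$ is a tensor product over the coordinates. Each factor preserves constants and maps mean-zero functions to mean-zero functions, with norm at most $\rho$. The images of the components are thus orthogonal, and
$$\big\|\mathbb E[G_z\mid Y]\big\|_2\le\rho^{H(k-1)}.$$
Since $\sum_z\|a_z\|_2^2=1$, two applications of Cauchy–Schwarz give
$$2\Pr[\text{win}]-1=\sum_z\mathbb E[a_z(Y)G_z(Y')]\le\rho^{H(k-1)}\sum_z\|a_z\|_2\le2^{b/2}\rho^{H(k-1)}.\qquad∎$$

Suppose the pairs are views of size $n'$ of independent uniform subspaces $V_{h,s}$, and a message of $B+1$ bits wins with probability at least $0.7$. Lemmas 3 and 4 give $2^{(B+1)/2}(4p^{n'-d})^{H(k-1)}\ge0.4$. Taking logarithms and using $D=2d\log_2p+1$,
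$$B\ge H(k-1)\big(D-2n'\log_2p-5\big)-4.\tag{4}$$

**Proof of Theorem 2.** We show how to win the sign game with views of size $n+1$.

A union bound over lines shows that two independent uniform $d$-dimensional subspaces intersect nontrivially with probability at most $1/(p-1)$. Since $p>50Hk^2$, the subspaces define valid emissions on all levels except with probability $0.01$.

Each player can produce $n$ draws from the uniform mixture of a level. For each draw, the player picks a uniform position and type and takes the next unused vector of that type. Bob's shuffle does not change this distribution. The last vectors of each view supply one independent held-out observation of that state.

*Keepers.* Alice runs the first round and decodes her held-out observations. She sends the keeper's memory and the sign of the resulting labeling. Bob runs the second round and decodes his held-out observations. He multiplies the sign of his labeling by Alice's. A labeling that is not a permutation is given sign $1$.

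Suppose the keeper succeeds with permutation $\alpha$. Each decoder's conditional errors then sum to at most $0.01$. Except with probability $0.02$, the two labelings are $\alpha$ and $\alpha\circ\sigma_1$, and Bob is right. He wins with probability at least $1-0.01-0.25-0.02=0.72$.

*Agents.* Consider the Block MDP in which every state is drawn uniformly, independently of the past, and $r(h,s,a)=\mathbf 1[a=s]$. Alice knows the state behind each of her views, so she can simulate the learner with rewards. She sends its checkpoint. Bob simulates the executor and applies its policy to his held-out observations.

If the policy is $1/(100k)$-optimal, its error probabilities sum to at most $0.01$ over all $Hk$ states. Except with that probability, the action at position $(h,i)$ is $\sigma_h(i)$ for all $h$ and $i$. Bob again wins with probability at least $0.72$.

In both cases, (4) with $n'=n+1$ is the claimed bound. ∎

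**Proof of Theorem 3.** We use the following standard consequence of the decisional Diffie–Hellman assumption in a group of prime order $p$ with generator $g$ (Boneh et al., 2008; Naor and Segev, 2009). Let $N$ and $d$ be polynomially bounded, and let $C\in\mathbb F_p^{N\times d}$, $c\in\mathbb F_p^N$ and $t\in\mathbb F_p^d$ be uniform. Then $g^C$ and $g^{ct^\top}$ are computationally indistinguishable.

The algorithm uses $n=\operatorname{poly}(\lambda)$ samples. The strategies in the proof of Theorem 2 need only the encoded views, of size $N=n+1$. They run in polynomial time and win with probability at least $0.72$.

Fix a player, a level, a state and a type $b$. Let the rows of $E\in\mathbb F_p^{d\times2d}$ be a basis of the corresponding subspace. Up to the negligible probability of a zero row, this part of the player's input is $g_b^{CE}$ for a uniform $C$. Replace it by $g_b^{ct^\top E}$.

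This changes the winning probability only negligibly. A distinguisher given $g_b^C$ can choose all the subspaces and permutations itself and compute $g_b^{CE}$ by group operations. It can then generate the other inputs, run both players and check Bob's answer.

Make all $4Hk$ replacements in turn, using SXDH for both types. For large $\lambda$, the players still win with probability at least $0.7$, even after conditioning every $t$ to be nonzero.

Each part of a player's input now encodes random multiples of a single uniform nonzero vector $t^\top E$. The players can generate these inputs privately from views of size one. Inequality (4) with $n'=1$ completes the proof. ∎
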